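# The Price of Self-Selection in the Hybrid Model for Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hybrid model of differential privacy (DP), each user chooses between trusting a curator and randomizing locally. The mean estimators of Avent, Dubey and Korolova gain a constant factor over single-model baselines when the two groups have the same distribution, and degrade when the groups' means differ. We ask what is achievable when the choice depends on the user's data in an unknown way, but is itself private: the odds of opting in vary by a factor of at most $e^\gamma$. For $\gamma,\epsilon\le1$, we determine the minimax mean squared error up to universal constants, over all interactive protocols. Self-selection costs $\sigma^2\min\{\gamma^2,\gamma/(\epsilon\sqrt n)\}$, whatever the dimension or range of the data, unless a purely local protocol is already better. A non-interactive estimator attains this rate. Even for scalar data, it can beat the best possible estimators in both classic models by a factor of order $n^{1/4}$. We then show that adapting to an unknown $\gamma$ costs a factor $\sqrt{\log n}$, which is unavoidable in general. Finally, when the opt-in distribution is known, we show that the sharp constant in the high-privacy, high-dimensional limit is $1/2$.

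## 1 Introduction

Differential privacy [12] is usually deployed in one of two ways. In the trusted-curator model (TCM), a curator collects raw data and perturbs what it publishes. In the local model (LM), users perturb their own data, at a much greater cost in accuracy. The hybrid model [2] lets each user pick.

Avent, Dubey and Korolova [3] studied mean estimation in this model by averaging the two groups' estimates. For identically distributed groups, Laplace noise and $\epsilon\le1$, they bounded their estimator's gain over the better baseline by $16/7$. They also noted that users who sort themselves into groups may have different data, and found that the gain deteriorates when the group means separate.

This suggests that self-selection removes a modest advantage. However, the choice of group is visible to the curator. If it can depend on the data without limit, then declining to opt in may reveal what the local randomizer was meant to hide. The natural case to study is therefore the one in which *the choice is itself differentially private*. How accurately can the mean be estimated then? We answer this question, and find that self-selection makes the hybrid model's advantage unbounded.

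**Contributions:**

- We formalize mean estimation under private self-selection (Section 2).
- We give a non-interactive estimator that uses the LM reports to reweight the opt-in users one at a time. It needs only a constant factor more privacy noise than their plain average (Section 3).
- We determine the minimax error when the selection strength is known. The largest gain over optimal baselines for scalar data is of order $n^{1/4}$ (Section 4).
- We give an estimator that needs neither the variance nor the selection strength, and show that its logarithmic loss is necessary (Section 5).
- We find the sharp constant when the opt-in distribution is known (Section 6).

## 2 Preliminaries

### 2.1 Differential Privacy Background

A mechanism is $\epsilon$-DP if replacing one user's data changes the probability of every event by a factor of at most $e^\epsilon$. It is $\frac12\epsilon^2$-zCDP [8] if the Rényi divergence of each order $\alpha>1$ between the two output distributions is at most $\alpha\epsilon^2/2$.

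In a *hybrid protocol*, the curator and the LM users post messages publicly, using public coins and independent private coins. Any party may speak any number of times, and the estimate is a function of the transcript. The transcript must be $\epsilon$-DP in each LM user's data. For the $n_T$ TCM users, whose data lie in $\mathbb R^d$, we treat two guarantees together:

$$\epsilon\text{-DP, with }\tau=\frac{d}{\epsilon n_T},\qquad\text{or}\qquad \tfrac12\epsilon^2\text{-zCDP, with }\tau=\frac{\sqrt d}{\epsilon n_T}.$$

A statistic of Euclidean sensitivity $\Delta$ is privatized by adding noise $Y$ with density proportional to $e^{-\epsilon\|y\|/\Delta}$ in the first case, and $Y\sim\mathcal N(0,\Delta^2I/\epsilon^2)$ in the second. In both, $\mathbb E\|Y\|^2\le2(\Delta n_T\tau)^2$.

### 2.2 Problem Setting

There are $n_T=cn$ TCM users with data drawn iid from $\mathcal D_T$. Independently, $n_L=(1-c)n$ LM users have data drawn iid from $\mathcal D_L$. The group means are $\mu_T$ and $\mu_L$, and the target is $\mu=c\mu_T+(1-c)\mu_L$. Throughout, $0<c\le1/2$, $0<\epsilon\le1$ and $0\le\gamma\le1$.

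If a user holding $x$ opts in with odds $o(x)$, Bayes' rule gives $d\mathcal D_L/d\mathcal D_T\propto1/o(x)$. If the choice, viewed as a one-bit report, is $(\gamma/2)$-DP, these odds vary by a factor of at most $e^\gamma$.

**Definition 2.1.** Fix $0<\sigma\le m\le\infty$. The class $\mathcal C(\gamma)$ consists of the pairs $(\mathcal D_T,\mathcal D_L)$ on $\{x\in\mathbb R^d:\|x\|\le m\}$ such that $\mathbb E_{\mathcal D_T}\|x\|^2\le\sigma^2$ and the density $w^*=d\mathcal D_L/d\mathcal D_T$ exists and satisfies
$$w^*(x)\le e^\gamma w^*(x')\quad\text{for all }x,x'.$$

We call $\gamma$ the *selection strength*. Since $w^*$ has mean one, $e^{-\gamma}\le w^*\le e^\gamma$. The case $\gamma=0$ is the homogeneous setting. Corollary 4.3 replaces the second moment with the variance.

**Measuring Utility.** An estimator $\tilde\mu$ has mean squared error (MSE) $\mathbb E\|\tilde\mu-\mu\|^2$. We write $\mathcal E^*(\gamma)$ for the infimum, over hybrid protocols, of the worst MSE on $\mathcal C(\gamma)$. In [3], error is measured from the empirical mean, whose own MSE is $O(\sigma^2/n)$. Our rates carry over to that measure whenever they exceed a large constant times $\sigma^2/n$.

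The symbols $\lesssim$ and $\asymp$ hide universal constants, and $C$ denotes such a constant.

| Symbol | Usage |
|---|---|
| $N=\epsilon^2n_L$ | Effective number of LM users |
| $t=\sqrt{d/N}$, $\ \tau$ | Local and central noise levels |
| $h(u)=\min\{\sigma^2,\sigma^2u,m^2u^2\}$ | Error caused by noise level $u$ |
| $\mathcal E_F=h(t)$ | Full-LM rate |
| $\mathcal E_0=\sigma^2/n_T+h(\tau)$ | TCM-Only rate without selection |
| $\mathcal E_T=\mathcal E_0+\gamma^2\sigma^2$ | TCM-Only rate with selection |

### 2.3 Related Work

**Comparison to Hybrid Transfer Learning.** Beimel et al. [5] separated the hybrid model from both classic models and left selection bias open. Kohen and Sheffet [17] took it up for PAC learning, and theirs is the closest work to ours. Under a $\chi^2$-divergence bound, they reweight the curator's sample using feedback from LM users. They reach error $\alpha$ on bounded losses with $\tilde O(\alpha^{-2})$ rounds and $\tilde O(\epsilon^{-2}\alpha^{-4})$ LM users, in any dimension.

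Reweighting in this model, and a dimension-free local cost, are thus due to them. For constant $\gamma$, our rate has the same exponent in $\alpha$. Our results concern means, and add the dependence on small $\gamma$, independence from the range, non-interactivity, and matching lower bounds. The first two of these produce the gain for scalar data.

**Non-Hybrid Mean Estimation.** Our baseline rates are of the standard form found in [4, 10, 11]. Our local randomizer and our information bound for a single LM user are variants of those in [11]. Projection mechanisms [7, 20] also obtain $\alpha^{-4}$ local sample complexity, with a factor depending on the size of the data universe.

**Other Uses of Auxiliary Data.** Lowy et al. [19] showed that, for bounded means with identically distributed public data, the better naive baseline is rate-optimal. Ji and Elkan [16] and Liu et al. [18] reweight shifted public data, which needs no protection. Bounded selection odds are a standard sensitivity model in statistics [1, 21], and reweighting a sample to match external totals is survey calibration [9].

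## 3 DP Estimators

### 3.1 Baseline Non-hybrid Estimators

**Definition 3.1.** Let $\eta=\tanh(\epsilon/2)$ and $\kappa=\sqrt{\pi/2}/\eta$. Given a vector $\psi$ with $\|\psi\|\le1$, the *sign randomizer* draws a standard Gaussian vector $G$, then a sign $b$ with conditional mean $\eta\|\psi\|\operatorname{sign}\langle G,\psi\rangle$, and reports $\kappa bG$.

The report has mean $\psi$, and $\kappa\le3/\epsilon$. It is $\epsilon$-DP because $(1+\eta)/(1-\eta)=e^\epsilon$.

We use the two kinds of baseline from [3], but allow the best protocol of each kind.

**Lemma 3.2.** *On $\mathcal C(\gamma)$, the minimax MSE of protocols treating all users locally is $\asymp\mathcal E_F$. The minimax MSE of protocols using only the TCM data is $\asymp\mathcal E_T$.*

*Proof.* See Appendix B.

### 3.2 Reweighted Hybrid Estimator Family

Suppose $m<\infty$. Let $J=\lceil2\log_2n_T\rceil$ and $r_j=2^{j-J}m$ for $0\le j\le J$. Shell $0$ is $\{\|x\|\le r_0\}$, and shell $j\ge1$ is $\{r_{j-1}<\|x\|\le r_j\}$. Write $x^{(j)}=x$ if $x$ is in shell $j$, and $x^{(j)}=0$ otherwise.

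**Definition 3.3.** The *reweighted hybrid* (RH) estimator, with cap $W\ge1$ and penalty $\lambda\ge0$, is computed as follows.

1. Each LM user applies the sign randomizer once, to the concatenated vector $(x^{(0)}/r_0,\dots,x^{(J)}/r_J)$. Let $z_j$ be $r_j$ times block $j$ of the average report.
2. The curator sets $S=0$. For $j=0,\dots,J$, and within each $j$ for the TCM users $i=1,\dots,n_T$, it forms the target
$$z_{j,i}=z_0+\dots+z_{j-1}+\frac{i}{n_T}z_j.$$
It then adds $wx_i^{(j)}/n_T$ to $S$, where $w\in[1/W,W]$ minimizes
$$\Big\|S+\frac{wx_i^{(j)}}{n_T}-z_{j,i}\Big\|^2+\frac{2\lambda}{n_T}\,r_j\|x_i^{(j)}\|\,|w-1|.$$
3. It outputs $c\bar x_T+(1-c)S+Y$. Here $\bar x_T$ is the TCM sample mean, and $Y$ is calibrated to sensitivity $2Wm/n_T$.

The LM reports describe a noisy path from $0$ to $\mu_L$. The curator follows that path using its own users' data as steps, from the innermost shell outward. Each weight solves a one-variable problem, and no message is sent to the LM users.

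**Lemma 3.4.** *The RH estimator meets both groups' privacy guarantees on all inputs.*

**Lemma 3.5.** *If $W\ge e^\gamma$, its MSE on $\mathcal C(\gamma)$ is at most*
$$\frac{3W^2\sigma^2}{n_T}+8W^2m^2\tau^2+C(\sigma^2+r_0^2)\left[\frac{W-1}{\sqrt N}\,e^{-\lambda^2N/C}+\lambda(e^\gamma-1)\right].$$

*Proofs.* See Appendix A.

The three terms are the sampling error, the curator's privacy error, and the *selection error*. The last does not grow with $d$, because each step feels the LM noise only along one data vector. It involves $m$ only through the negligible $r_0\le m/n_T^2$, because each step feels noise only at that vector's own scale.

## 4 Known-Strength Setting

**Theorem 4.1.** *For all parameters in Section 2.2,*
$$\mathcal E^*(\gamma)\asymp\min\left\{\mathcal E_F,\ \ \mathcal E_0+\sigma^2\min\Big\{\gamma^2,\frac{\gamma}{\sqrt N}\Big\}\right\}.$$
*A non-interactive protocol attains this rate.*

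*Proof.* See Appendix B.

To see where the new term comes from, let the data be spread evenly over $k$ directions. Selection can then create a squared bias of about $\gamma^2\sigma^2/k$, while measuring it locally costs about $k\sigma^2/N$. The worst case is $k\approx\gamma\sqrt N$. For scalar data, large values of probability $1/k$ play the same role.

**Corollary 4.2.** *Let $R=\min\{\mathcal E_T,\mathcal E_F\}/\mathcal E^*(\gamma)$. Then $R\lesssim1$ if $\gamma\sqrt N\le1$, and $R\lesssim1+(dN)^{1/4}$ always. For fixed $c,\epsilon$ and $n\to\infty$, the latter bound is attained in both of the following cases.*

| Setting | $\mathcal E_T$ | $\mathcal E_F$ | $\mathcal E^*(\gamma)$ |
|---|---|---|---|
| $d=1$, $\gamma=n^{-1/4}$, $m=\sigma n^{1/4}$ | $\sigma^2n^{-1/2}$ | $\sigma^2n^{-1/2}$ | $\sigma^2n^{-3/4}$ |
| $d=n$, $\gamma=1$, $m=\sigma$, zCDP curator | $\sigma^2$ | $\sigma^2$ | $\sigma^2n^{-1/2}$ |

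*Proof.* If $\gamma\sqrt N\le1$, or if $\mathcal E_F$ attains the minimum in Theorem 4.1, then a baseline is rate-optimal. Otherwise $\mathcal E_F\le\sigma^2\sqrt{d/N}$ gives
$$R\lesssim1+\min\{\sqrt d/\gamma,\ \gamma\sqrt N\}\le1+(dN)^{1/4}.$$
The table follows by substitution. ∎

On this class, then, the constant-factor limit of [3] holds for every protocol when the groups are homogeneous, and fails under weak selection. Their convex estimators cannot achieve this gain with a weight $w$ fixed in advance. By their error formula, such an estimator has MSE $\gtrsim(w-c)^2(\mu_T-\mu_L)^2+(1-w)^2m^2/N$. In the first row, the worst case of this is $\gtrsim\sigma^2n^{-1/2}$.

One broadcast removes the need to know where the data are centered.

**Corollary 4.3.** *Let $m<\infty$, $n_T\ge2$ and $N\ge1$. Suppose $\sigma^2$ bounds only the variance $\mathbb E_{\mathcal D_T}\|x-\mu_T\|^2$. There is a hybrid protocol that does not use $\sigma$ and has MSE*
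$$\lesssim\frac{\sigma^2}{n_T}+m^2\tau^2+\frac{\sigma^2\gamma}{\sqrt N}.$$

*Proof.* Publish the noisy mean $x_0$ of half the TCM users, projected onto the ball. With all remaining users, run RH on $x-x_0$ with radius $2m$, $W=e^\gamma$, $\lambda=0$ and the original coefficient $c$. Then add back $x_0$. Each TCM user's data enters only one release.

Given $x_0$, the second moment is at most $\sigma^2+\|x_0-\mu_T\|^2$, whose expectation is $\lesssim\sigma^2+m^2\tau^2$. The bound in Lemma 3.5 is affine in the second moment, so averaging it proves the claim. ∎

## 5 Unknown-Strength Setting

A curator may know only that $\gamma\le1$. A positive penalty handles this, by leaving each weight at $1$ unless the discrepancy is too large to be LM noise.

**Theorem 5.1.** *Let $m<\infty$ and $N\ge1$. Take $W=e$ and $\lambda=\sqrt{C\ln(2n_T)/N}$, with $C$ from Lemma 3.5. Simultaneously for all $\sigma$ and all $\gamma\le1$, the RH estimator has MSE*
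$$\lesssim\frac{\sigma^2}{n_T}+m^2\tau^2+\sigma^2\gamma\sqrt{\frac{\ln(2n_T)}{N}}.$$

*Proof.* The bracket in Lemma 3.5 is $\lesssim1/n_T+\gamma\lambda$. Its product with $r_0^2\le m^2/n_T^4$ is $\lesssim m^2\tau^2$. ∎

The logarithm cannot be removed, even for scalar data.

**Theorem 5.2.** *Let $K\ge4096$, $\ln K\le\gamma^2N$ and $m^2\ge\sigma^2\gamma\sqrt N$. If a hybrid protocol has MSE at most $\sigma^2\gamma/(K\sqrt N)$ throughout $\mathcal C(0)$, then on some pair in $\mathcal C(\gamma)$ its MSE is at least*
$$\frac{\sigma^2\gamma}{512}\sqrt{\frac{\ln K}{N}}.$$

*Proof.* See Appendix C.

In the scalar case of Corollary 4.2, a protocol with homogeneous error $O(\sigma^2/n)$ has $K\asymp n^{1/4}$. It must then incur error $\gtrsim\sigma^2n^{-3/4}\sqrt{\ln n}$ under selection. Theorem 5.1 attains both rates.

## 6 Known Opt-In Distribution

We now isolate the selection error by making $\mathcal D_T$ public and letting $m=\infty$. Only $\mu_L$ remains to be estimated. For each $\mathcal D_T$, take the minimax MSE for $\mu_L$ over all $\mathcal D_L$ of selection strength $\gamma>0$. Let $\mathcal E_\infty$ be the supremum of this quantity over all $\mathcal D_T$ with variance at most $\sigma^2$.

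**Theorem 6.1.** *Let $a=\tanh(\gamma/2)$, $A=(e^\gamma-1)/2$ and $\beta=(e^\epsilon-1)/2$. Then*
$$\mathcal E_\infty\le\frac{\sigma^2A}{2}\sqrt{\frac{\eta^{-2}+A^2}{n_L}}.$$
*If $k=\min\{d,\lfloor\frac2\pi a\beta\sqrt{n_L}\rfloor\}\ge3$, then also*
$$\mathcal E_\infty\ge\Big(1-\frac3k\Big)\frac{\sigma^2a}{2\beta\sqrt{n_L}}.$$
*In particular, as $\epsilon,\gamma\to0$ and $d,\gamma\sqrt N\to\infty$,*
$$\mathcal E_\infty=(1+o(1))\,\frac{\sigma^2\gamma}{2\epsilon\sqrt{n_L}}.$$

*Proof.* See Appendix D.

When $\gamma=\epsilon$, the privacy parameter cancels and the limit is $\sigma^2/(2\sqrt{n_L})$. The upper bound needs one bit from each LM user. The lower bound holds for an opt-in group of any size, even one that receives no privacy.

## 7 Conclusions

When the choice of trust model is itself private, the LM reports can reduce the opt-in group's squared bias from $\gamma^2\sigma^2$ to order $\gamma\sigma^2/(\epsilon\sqrt n)$. A non-interactive reweighting achieves this. Together with the two baselines, it is rate-optimal among all interactive protocols.

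Our rates are shown to be tight only for $\gamma,\epsilon\le1$, and our lower bounds do not cover general $(\epsilon,\delta)$-DP. We attain the constant $1/2$ only with $\mathcal D_T$ known, and leave open how many opt-in users suffice to reach it.

## A Estimator Privacy and MSE Proofs

**Proof of Lemma 3.4.** Each LM user sends one $\epsilon$-DP report. For the TCM users, we use the non-expansiveness argument familiar from the stability of gradient methods [15].

Fix the LM reports, and consider a step with data vector $x\ne0$ and target $z$. It moves $S$ only along $x$. Put $a=\langle z-S,x\rangle/\|x\|$. The step length $b(a)$ minimizes $(b-a)^2$ plus a convex function of $b$ over an interval, so it is nondecreasing and 1-Lipschitz in $a$. Hence $a-b(a)$ is 1-Lipschitz, and the step is a 1-Lipschitz map of $S$.

Replacing $x_i$ by $0$ deletes one move of length at most $W\|x_i\|/n_T$ and leaves every other step map unchanged. Therefore
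$$\text{replacing }x_i\text{ by }0\text{ changes each later state by at most }W\|x_i\|/n_T.\tag{1}$$
Applying (1) twice shows that $c\bar x_T+(1-c)S$ has sensitivity at most $2Wm/n_T$. ∎

**Proof of Lemma 3.5.** Let $y_j=\mathbb Ez_j=\mathbb E_{\mathcal D_T}[w^*(x)x^{(j)}]$. Define the error after step $(j,i)$ as $S-\mathbb Ez_{j,i}$. It starts at $0$ and ends at $S-\mu_L$.

Fix a step, and write $x=x_i^{(j)}$, $w^*=w^*(x_i)$ and $\xi=z_{j,i}-\mathbb Ez_{j,i}$. If $v$ is the error before the step, the error after it is $v^+=v+(wx-y_j)/n_T$. Let $v^*=v+u/n_T$, where $u=w^*x-y_j$. The weight $w^*$ is feasible, so comparing objective values gives
$$\|v^+\|^2\le\|v^*\|^2+\frac2{n_T}\Big[(w-w^*)\langle\xi,x\rangle+\lambda r_j\|x\|\big(|w^*-1|-|w-1|\big)\Big].\tag{2}$$

*The bracket.* It is at most
$$(W-1)\big(|\langle\xi,x\rangle|-\lambda r_j\|x\|\big)_++\lambda(e^\gamma-1)r_j\|x\|-(w^*-1)\langle\xi,x\rangle.$$
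The last term has mean zero, since $\xi$ is centered and independent of $x_i$.

Given $x_i$, the variable $\langle\xi,x\rangle$ is the centered average of $n_L$ independent variables $\langle\kappa bG,q\rangle$, where
$$q=(r_0x,\dots,r_{j-1}x,(i/n_T)r_jx,0,\dots,0),\qquad\|q\|^2\le\tfrac43r_j^2\|x\|^2.$$
Each has absolute value $\kappa|\langle G,q\rangle|$. Thus $\langle\xi,x\rangle$ is subgaussian with scale $O(r_j\|x\|/\sqrt N)$. Integrating its tail bounds the expected bracket by $B\,r_j\mathbb E\|x\|$, where
$$B=C(W-1)N^{-1/2}e^{-\lambda^2N/C}+\lambda(e^\gamma-1).$$
Since $\sum_jr_j\|x_i^{(j)}\|\le2\|x_i\|^2+r_0^2$, the bracket terms in (2) contribute at most $2B(2\sigma^2+r_0^2)$ over all steps.

*The remaining terms.* We have
$$\|v^*\|^2=\|v\|^2+\frac2{n_T}\langle v,u\rangle+\frac{\|u\|^2}{n_T^2}.$$
Here $\mathbb Eu=0$ and $\mathbb E\|u\|^2\le W^2\mathbb E\|x\|^2$. The last term therefore contributes at most $W^2\sigma^2/n_T$ in total.

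For the middle term, let $v'$ be the value of $v$ in the run with $x_i$ replaced by $0$. It is independent of $x_i$, so $\mathbb E\langle v',u\rangle=0$. Moreover, $v=v'$ unless $x_i$ lies in a shell below $j$, and in that case $u=-y_j$. By (1),
$$\mathbb E\langle v,u\rangle\le W\sigma\|y_j\|/n_T.$$
Since $\sum_j\|y_j\|\le W\sigma$, the middle terms contribute at most $2W^2\sigma^2/n_T$.

Summing (2) now gives
$$\mathbb E\|S-\mu_L\|^2\le3W^2\sigma^2/n_T+2B(2\sigma^2+r_0^2).$$
As $\mathbb E\|\bar x_T-\mu_T\|^2\le\sigma^2/n_T$, convexity gives the same bound for $c\bar x_T+(1-c)S$ as an estimate of $\mu$. The independent noise adds at most $8W^2m^2\tau^2$. ∎

## B Proofs of Lemma 3.2 and Theorem 4.1

### B.1 Upper Bounds

To *truncate at $r$* is to replace $x$ by $0$ when $\|x\|>r$. This moves each group mean by at most $e\sigma^2/r$, and not at all if $r=m$. It preserves the selection bound, since the new density ratio is a conditional expectation of $w^*$.

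For a noise level $u\le1$, take $r=\min\{m,\sigma/\sqrt u\}$. Then $r^2u^2$ plus the squared truncation bias is $\lesssim h(u)$. For $u>1$, outputting $0$ already has error $\lesssim\sigma^2=h(u)$.

- **Full-LM.** Truncate with $u=t$, apply the sign randomizer to $x/r$, and rescale the average. The variance is at most $d\kappa^2r^2/n\lesssim r^2t^2$, so the MSE is $\lesssim\mathcal E_F$.
- **TCM-Only.** Truncate with $u=\tau$ and release the noisy mean. Since $\|\mu_T-\mu\|\le(e^\gamma-1)\sigma$, the MSE is $\lesssim\mathcal E_T$.
- **Hybrid.** The baselines attain the rate in Theorem 4.1 unless $\gamma\sqrt N>1$ and $\tau\le1$. In that case, truncate with $u=\tau$ and run RH with radius $r$, $W=e^\gamma$ and $\lambda=0$. Since $r_0\le r\tau$ and $\gamma/\sqrt N\le1$, Lemma 3.5 gives MSE $\lesssim\mathcal E_0+\sigma^2\gamma/\sqrt N$.

### B.2 Information in a Transcript

Write $(P,Q)$ for $(\mathcal D_T,\mathcal D_L)$ and $Qf$ for $\int f\,dQ$.

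**Lemma B.1.** *Let $Z$ and $Z_l$ be the transcript laws under $(P,Q)$ and $(P_l,Q_l)$, for $l=1,\dots,k$. Then*
$$\sum_l\mathrm{KL}(Z\|Z_l)\le\sum_lT_l+N\sup_{|f|\le1}\sum_l(Qf-Q_lf)^2,$$
*where $T_l\le n_T\mathrm{KL}(P\|P_l)$. If $\mathrm{TV}(P,P_l)\le p\le\tau$, then also $T_l\le dp/\tau$.*

*Proof.* Grouping messages by sender factors the transcript density as $F_T(z\mid x_T)\prod_iF_i(z\mid x_i)$. This product form survives averaging over independent data.

Let $Z_l^T$ be the law when only the curator's distribution is switched to $P_l$. Let $Z_l^i$ be the law when only LM user $i$'s distribution is switched to $Q_l$. Each switch changes one factor, so
$$\mathrm{KL}(Z\|Z_l)=T_l+\sum_i\mathrm{KL}(Z\|Z_l^i),\qquad T_l:=\mathrm{KL}(Z\|Z_l^T).$$

The first bound on $T_l$ is data processing. For the second, couple the curator's two samples coordinatewise, so that the number $H$ of differences is dominated by $\mathrm{Bin}(n_T,p)$. Convexity and group privacy give $T_l\le\epsilon\,\mathbb EH$ under pure DP, and $T_l\le\epsilon^2\mathbb EH^2/2$ under zCDP [8]. Using $\mathbb EH^2\le n_Tp+(n_Tp)^2$, each is at most $dp/\tau$ for the corresponding $\tau$.

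Now fix $i$, and draw all other data from $(P,Q)$. The channel $M$ from $x_i$ to the transcript is $\epsilon$-DP and does not depend on $l$. With $M_-(z)=\inf_xM(z\mid x)$ and $\beta=(e^\epsilon-1)/2\le\epsilon$, we can write
$$M(z\mid x)=M_-(z)\big(1+\beta+\beta f_z(x)\big),\qquad|f_z|\le1.\tag{3}$$
Bounding KL by $\chi^2$ gives
$$\sum_l\mathrm{KL}(Z\|Z_l^i)\le\beta^2\int M_-(z)\sum_l(Qf_z-Q_lf_z)^2\,dz.$$
Use $\int M_-\le1$ and sum over $i$. ∎

We use Assouad's lemma, combined with Pinsker's inequality, in the following form. Suppose instances are indexed by $\theta\in\{\pm1\}^k$, and coordinate $l$ of $\mu$ equals $\Delta\theta_l$. Let $\theta^l$ be $\theta$ with coordinate $l$ flipped. If $\sum_l\mathrm{KL}(Z_\theta\|Z_{\theta^l})\le k/2$ for all $\theta$, then the worst MSE is at least $k\Delta^2/4$.

### B.3 Lower Bounds

Each construction puts mass $1-p$ at the origin and mass $p$ at radius $\rho=\min\{m,\sigma/\sqrt p\}$. This respects the moment bound, and $p^2\rho^2=h(p)$.

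**Selection error.** Let $a=\gamma/4$ and $k\le d$. Let $P$ put mass $p/(2k)$ on each of $\pm\rho e_1,\dots,\pm\rho e_k$. Let $Q_\theta$ put mass $p(1\pm a\theta_l)/(2k)$ on $\pm\rho e_l$. Then $(P,Q_\theta)\in\mathcal C(\gamma)$ and $\Delta=(1-c)p\rho a/k$.

Here $T_l=0$ and $|Q_\theta f-Q_{\theta^l}f|\le p\gamma/(2k)$. The KL sum is thus at most $Np^2\gamma^2/(4k)$. Whenever $k\ge p\gamma\sqrt N$, the worst MSE is at least $h(p)\gamma^2/(256k)$.

- If $\gamma\sqrt N\le d$, take $p=1$ and $k=\max\{1,\lceil\gamma\sqrt N\rceil\}$. The bound is $\gtrsim\sigma^2\min\{\gamma^2,\gamma/\sqrt N\}$.
- Otherwise take $k=d$ and $p=d/(\gamma\sqrt N)$. The bound is $\gtrsim\min\{\sigma^2\gamma/\sqrt N,\ m^2t^2\}$.

Since $m^2t^2\ge\mathcal E_F$,
$$\mathcal E^*(\gamma)\gtrsim\min\{\mathcal E_F,\ \sigma^2\gamma^2,\ \sigma^2\gamma/\sqrt N\}.\tag{4}$$

**Sampling error.** Set
$$p=\min\{1,\max\{t,\sigma^2/m^2\}\},\qquad a^2=\tfrac1{24}\min\{1,\ 1/(n_Tp),\ t^2/p^2\}.$$
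Let $P_\theta=Q_\theta$ have nonzero part $\rho V/\sqrt d$, where the $V_l$ are independent signs with means $a\theta_l$. Then $\Delta=p\rho a/\sqrt d$ and $\mathrm{KL}(P_\theta\|P_{\theta^l})\le3pa^2$.

On the nonzero part, the likelihood ratio of $Q_{\theta^l}$ to $Q_\theta$ is $1-g_l$, where $g_l=2a\theta_lV_l/(1+a\theta_lV_l)$. The $g_l$ are independent and centered, with variance $4a^2/(1-a^2)\le5a^2$. Bessel's inequality gives $\sum_l(Q_\theta f-Q_{\theta^l}f)^2\le5p^2a^2$. The KL sum is therefore at most
$$3dn_Tpa^2+5Np^2a^2\le d/3.$$
Since $h(p)=\sigma^2p$ here, Assouad's lemma gives MSE $\gtrsim\sigma^2\min\{p,1/n_T,t^2/p\}$. Both $\sigma^2p$ and $\sigma^2t^2/p$ are at least $h(t)$, so
$$\mathcal E^*(\gamma)\gtrsim\min\{\mathcal E_F,\ \sigma^2/n_T\}.\tag{5}$$

**Privacy error.** By the Gilbert–Varshamov bound, there is a set $\mathcal V$ of at least $e^{d/8}$ unit vectors with pairwise distances at least $1$. Take $p=\min\{1,t,\tau\}/300$ and $P_v=Q_v=(1-p)\delta_0+p\delta_{\rho v}$. Let $Z_0$ be the transcript law on all-zero data. Lemma B.1 gives
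$$\mathrm{KL}(Z_v\|Z_0)\le dp/\tau+4Np^2<d/48\le\tfrac16\ln|\mathcal V|.$$

Suppose a test identifies a uniform $v$ with probability $q$. By data processing, the binary divergence $\mathrm{kl}(q\,\|\,1/|\mathcal V|)$ obeys the same strict bound. But $\mathrm{kl}(3/4\,\|\,1/s)\ge\frac16\ln s$ for every integer $s\ge2$, so $q<3/4$. Rounding an estimate to the nearest candidate mean shows that its worst MSE is at least $(p\rho)^2/16=h(p)/16$. Hence
$$\mathcal E^*(\gamma)\gtrsim\min\{\mathcal E_F,\ h(\tau)\}.\tag{6}$$

The largest of (4), (5) and (6) is within a constant of the rate in Theorem 4.1.

For TCM-only protocols, the LM terms in Lemma B.1 vanish. The same three constructions with $N=0$ and $t=\infty$ give $\mathcal E_T$. For fully local protocols there is no curator term, and $N$ at most doubles. The third construction with $\tau=\infty$ gives $\mathcal E_F$. This completes Lemma 3.2. ∎

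## C Proof of Theorem 5.2

We use a two-point argument in the manner of Brown and Low [6]. Take the selection construction with $k=1$, $\theta=1$ and $p=\sqrt{\ln K}/(\gamma\sqrt N)\le1$. The condition on $m$ gives $\rho=\sigma/\sqrt p$.

Let $Z_0$ and $Z_1$ be the transcript laws under $(P,P)$ and $(P,Q_\theta)$. The respective targets are $0$ and $\Delta e_1$, where
$$\Delta^2\ge\frac{\sigma^2\gamma}{64}\sqrt{\frac{\ln K}{N}}.$$
Lemma B.1 gives $\mathrm{KL}(Z_1\|Z_0)\le N(pa)^2=(\ln K)/16$.

Let $E$ be the event $\|\tilde\mu\|\ge\Delta/2$. By Markov's inequality, $Z_0(E)\le256/K$. If $Z_1(E)\ge1/2$, data processing would give
$$\mathrm{KL}(Z_1\|Z_0)\ge\tfrac12\ln(K/256)-\ln2>\tfrac1{16}\ln K,$$
since $K\ge4096$. This is a contradiction. So $Z_1(E)<1/2$, and the MSE under $(P,Q_\theta)$ is at least $\Delta^2/8$. ∎

## D Proof of Theorem 6.1

### D.1 Upper Bound

The idea, akin to Thompson sampling, is to draw the LM users' queries from a least favorable distribution of selection rules.

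First let $P=\mathcal D_T$ have finite support. Let $\mathcal H$ be the space of mean-zero functions in $L^2(P)$, and write $\bar f=f-Pf$. Define $X:\mathcal H\to\mathbb R^d$ by $Xu=\mathbb E_P[u(x)(x-\mu_T)]$. Then $\operatorname{tr}XX^*\le\sigma^2$, and $\mu_L=\mu_T+Xu$ for $u=w^*-1$. Since $\inf w^*\le1$, the range of $w^*$ has length at most $2A$. Thus $u=A\bar f_*$ for some $|f_*|\le1$.

Let $\mathcal K$ be the convex hull of the operators $\bar f\otimes\bar f$ with $|f|\le1$. It is compact. Given $\Gamma\in\mathcal K$, draw public iid queries $f_i$ with $|f_i|\le1$ and $\mathbb E[\bar f_i\otimes\bar f_i]=\Gamma$. User $i$ returns a sign $b_i$ with mean $\eta f_i(x_i)$, which is $\epsilon$-DP.

Given $f_i$, the variable $V_i=b_i/\eta-Pf_i$ has mean $\langle u,\bar f_i\rangle\in[-A,A]$ and variance at most $\eta^{-2}$. Hence $g=\frac1{n_L}\sum_iV_i\bar f_i$ satisfies
$$\mathbb Eg=\Gamma u,\qquad\operatorname{Cov}(g)\preceq s^2\Gamma,\qquad s^2:=\frac{\eta^{-2}+A^2}{n_L}.$$

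Put $\alpha=s/A$ and $U=(\Gamma^2+\alpha^2I)^{-1}$. Estimate $\mu_L$ by $\mu_T+XU\Gamma g$. The bias is $-\alpha^2XUu$, so the MSE is at most $\Psi(\Gamma,\bar f_*\otimes\bar f_*)$, where
$$\Psi(\Gamma,\Gamma')=s^2\operatorname{tr}\big[XU(\alpha^2\Gamma'+\Gamma^3)UX^*\big].$$
Since $y/(y^2+\alpha^2)\le1/(2\alpha)$ for $y\ge0$,
$$\Psi(\Gamma,\Gamma)=s^2\operatorname{tr}[X\Gamma UX^*]\le\frac{s^2\sigma^2}{2\alpha}=\frac{sA\sigma^2}{2}.$$

Ky Fan's inequality [13] states that if $\mathcal K$ is compact and convex, and $\Psi$ is continuous in its first argument and concave in its second, then some $\Gamma^*\in\mathcal K$ satisfies
$$\sup_{\Gamma'}\Psi(\Gamma^*,\Gamma')\le\sup_\Gamma\Psi(\Gamma,\Gamma).$$
Our $\Psi$ is continuous and is affine in $\Gamma'$. The protocol built from $\Gamma^*$ therefore has MSE at most $sA\sigma^2/2$ against every selection rule.

For general $P$ and any $\delta>0$, choose a finite partition whose conditional mean $x'=\mathbb E_P[x\mid\text{cell}]$ satisfies $\mathbb E_P\|x-x'\|^2\le\delta^2$. Passing to $x'$ preserves the variance and selection bounds. It changes the target by $\|\mathbb E_P[u\,(x-x')]\|\le A\delta$. Let $\delta\to0$.

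### D.2 Lower Bound

Let $k_0=\frac2\pi a\beta\sqrt{n_L}$, $p=k/k_0\le1$ and $\rho^2=\sigma^2/(pk)$. Under $P$, let $x=0$ with probability $1-p$, and otherwise $x=\rho G$ with $G\sim\mathcal N(0,I_k)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $\theta\in\mathbb R^k$, define $Q_\theta$ by
$$w^*(x)=1+a\big(2\Phi(\langle\theta,x\rangle/\rho)-1\big).$$
This has mean one by symmetry, and its ratios are at most $(1+a)/(1-a)=e^\gamma$.

Put $\ell=\sqrt{1+\|\theta\|^2}$ and $b=ap\sqrt{2/\pi}$, so that $2ap\,\mathbb E\varphi(\langle\theta,G\rangle)=b/\ell$. Gaussian integration by parts gives
$$\mu_L(\theta)=b\rho\,\theta/\ell,\qquad\operatorname{div}\mu_L\ge b\rho(k-1)/\ell.$$

For $|f|\le1$, we have $\nabla_\theta Q_\theta f=2ap\,\mathbb E[\varphi(\langle\theta,G\rangle)f(\rho G)G]$. Weighting by $\varphi(\langle\theta,G\rangle)$ turns $G$ into a centered Gaussian with covariance at most $I$. Its mean absolute value in any unit direction is at most $\sqrt{2/\pi}$. Hence
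$$\|\nabla_\theta Q_\theta f\|\le\sqrt{2/\pi}\;b/\ell.$$

By the factorization in Lemma B.1, the score of the transcript is a sum of one term per LM user. The curator's factor does not depend on $\theta$. By (3), each term has norm at most $\beta\sqrt{2/\pi}\,b/\ell$.

Distinct terms are uncorrelated. To see this, give two users separate parameters, and differentiate the identity "total probability equals one" once in each. The Fisher information $I(\theta)$ thus satisfies
$$\operatorname{tr}I(\theta)\le\frac2\pi\cdot\frac{n_L\beta^2b^2}{\ell^2}=\frac{k^2}{\ell^2}.$$

For the prior $\theta\sim\mathcal N(0,\nu^2I_k)$, the multivariate van Trees inequality [14], used for local privacy in [22], states that
$$\mathbb E\|\tilde\mu_L-\mu_L(\theta)\|^2\ge\frac{(\mathbb E\operatorname{div}\mu_L)^2}{\mathbb E\operatorname{tr}I(\theta)+k/\nu^2}.$$
It applies because the likelihood is smooth and the target and score are bounded. Jensen's inequality gives $\mathbb E\ell^{-1}\ge(1+k\nu^2)^{-1/2}$. Also, $\mathbb E\ell^{-2}\le\mathbb E\|\theta\|^{-2}=1/((k-2)\nu^2)$. Letting $\nu\to\infty$, the worst MSE is at least
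$$\frac{b^2\rho^2(k-1)^2/k}{k^2/(k-2)+k}=\frac{b^2\rho^2}{2}\Big(1-\frac1k\Big)\Big(1-\frac2k\Big).$$
Substituting $b^2\rho^2=\sigma^2a/(\beta\sqrt{n_L})$ gives the stated lower bound.

The limit follows from $a\sim A\sim\gamma/2$ and $\eta\sim\beta\sim\epsilon/2$. ∎
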